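# Maximum-Entropy Expert Priors Can Stall Exploration for Exponentially Long

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the worst-case regret of ExPerior-MaxEnt, the algorithm of Balazadeh et al. that fits a maximum-entropy prior to heterogeneous expert demonstrations and then runs posterior sampling. We grant it the correct expert model, the exact law of the demonstrations, and exact posterior samples. In $K$-armed Bernoulli bandits with a uniform reference prior, we construct softmax experts of competence $\beta=\Theta(\log K)$ for which its Bayesian regret is $\Omega(T)$ for all $T\le e^{\Omega(K)}$, whenever its Lagrange multiplier is at least $\log K$. Discarding the demonstrations gives $O(\sqrt{KT\log T})$. Versions of this lower bound hold for smaller multipliers and for sampled data. When the demonstrations are fitted exactly, the worst-case regret is $\Theta(T/\log T)$ for every fixed $K\ge2$ and $0<\beta<\infty$, and no symmetric reference prior of full support improves this by a power of $T$. Exact fitting also fails with optimal experts. It can incur regret $\Omega(\sqrt{KT})$ in bandits whose optimal arm has almost no entropy, and linear regret for exponentially many episodes in a two-step MDP with three contexts.

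## 1 Introduction

Expert demonstrations are a common way to reduce exploration in online decision-making. They are harder to use when each expert acted on a context that was never recorded. The data then show only the average behaviour of a population, and many populations share the same average.

Balazadeh et al. [2] address this with the Experts-as-Priors framework (ExPerior). Its nonparametric version, ExPerior-MaxEnt, takes the prior of largest entropy that explains the demonstrations and uses it for posterior sampling. In their bandit experiments, regret is comparable to $\sqrt{KT}$ and roughly proportional to the entropy of the optimal arm. Their regret theorem, however, concerns a separate elimination algorithm. They leave the analysis of ExPerior open.

A minimal hope is that the method is safe. The prior is as uninformative as the data allow, so one might expect it to do about as well as an uninformative prior. We show that this is false. The fitted prior can reproduce the demonstrations perfectly while giving exponentially small weight to tasks that make up a constant fraction of the population. On such tasks, posterior sampling may stop exploring before it has tried the best action.

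**Contributions.** Unless stated otherwise, the reference prior is uniform and the law of the demonstrations is known exactly.

- With $K$ arms and competence $\beta=\Theta(\log K)$, regret can be linear for $e^{\Omega(K)}$ rounds, for every multiplier $\lambda\ge\log K$. Every $\lambda\ge1$ fails in the same way up to logarithmic factors. For $\lambda\le K^{1/3}$, the result also holds with $N\gtrsim K\log K$ sampled demonstrations (Theorem 1).
- Under exact fitting, the worst-case regret is $\Theta(T/\log T)$ for fixed $K$ and $0<\beta<\infty$. For $\beta\ge4\log(3K)$, it is within a factor $O(\beta)$ of $T\min\{1,K/\log T\}$ (Theorems 2 and 3).
- With optimal experts and exact fitting, the guarantee that [2] proves for elimination fails for ExPerior-MaxEnt (Theorem 4).
- With optimal experts and exact fitting in MDPs, regret can be linear for exponentially many episodes. Replacing relative entropy by another strictly convex $f$-divergence with $f(0)<\infty$ does not help (Theorem 5).

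## 2 Related Work

The closest work is [2]. Hao et al. [9] bound the regret of posterior sampling with softmax demonstrations, but their experts face the learner's own task and their prior is correct. Correct priors give $O(\sqrt{KT})$ Bayesian regret in bandits [3], bounds in terms of the entropy of the optimal arm [14], and near-minimax regret in tabular MDPs [7]. With a uniform prior, Thompson sampling has regret $O(\sqrt{KT\log T})$ on every Bernoulli bandit [1]. This is our benchmark for ignoring the demonstrations.

It is known that a badly chosen prior can hurt. Liu and Li [12] prove regret $\Omega(\sqrt{T/p})$ when the true model has prior mass $p\ge1/T$. Zhang [16] constructs a model class on which Thompson sampling under-explores. Simchowitz et al. [15] show that an error of $\epsilon$ in total variation can cost order $\epsilon T^2$, and Lattimore [11] determines the price of favouring particular arms. In those lower bounds for Thompson sampling, the construction chooses the learner's prior. Here it chooses only the population, and the learner derives its own prior from correct information about that population. To our knowledge, no regret bound in either direction was known for ExPerior-MaxEnt.

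The Gibbs form of maximum-entropy distributions is classical [4, 5], as is their minimax optimality under logarithmic loss [8]. Our proofs borrow peeling arguments [6], the identity that a well-specified posterior sample has the law of the prior [13], and control of inverse posterior mass by a martingale, as in [12]. Our energy estimate is analogous to one for linear objectives on convex bodies [10]. The MDP example exploits the familiar overconfidence of naive Bayes.

## 3 Problem Setup

**Decision Model.** A context is a vector $\theta\in\Theta=[0,1]^K$ of Bernoulli means, with $K\ge2$. It is drawn once from an unknown population $\mu^\star$. In each of $T$ rounds, posterior sampling with prior $\mu$ draws a vector from its posterior and pulls a best arm $a_t$ of that vector. Its Bayesian regret is

$$
\mathrm{Reg}_T=\mathbb E_{\theta\sim\mu^\star}\,\mathbb E\sum_{t=1}^T\Big(\max_a\theta_a-\theta_{a_t}\Big).
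$$

**Expert Demonstrations.** As in [2, Assumption 1], an expert draws an independent context from $\mu^\star$, observes it, and selects arm $a$ with probability

$$
\sigma_a(\theta)=\frac{e^{\beta\theta_a}}{\sum_b e^{\beta\theta_b}}.
$$

The competence $\beta$ is known, and $\beta=\infty$ denotes an optimal expert. Write $p_\mu=\mathbb E_\mu\sigma$. The learner receives a distribution $p$ over arms. Unless stated otherwise, $p=p_{\mu^\star}$, an idealization also made in [2, Theorem 2].

Throughout, $c$ and $C$ denote positive universal constants.

## 4 The Max-Entropy Expert Prior

Let $\mu_0$ be the reference prior, uniform on $\Theta$ unless stated otherwise. ExPerior-MaxEnt treats its Lagrange multiplier $\lambda>0$ as a hyperparameter and uses

$$
\mu_{\mathrm{ME}}=\arg\min_\mu\ \mathrm{KL}(\mu\,\|\,\mu_0)+\lambda\,\mathrm{KL}(p\,\|\,p_\mu).\tag{1}
$$

We write $\lambda=\infty$ for *exact fitting*, which minimizes $\mathrm{KL}(\mu\|\mu_0)$ subject to $p_\mu=p$. In that case we consider only populations for which a minimizer with finite divergence exists.

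For $\alpha\in\mathbb R^K$, define the Gibbs prior $d\mu_\alpha\propto e^{\alpha\cdot\sigma}d\mu_0$. We use the following form of the standard duality result; compare [2, Proposition 1].

**Proposition 1 (Gibbs Form).** *Let $0<\beta<\infty$.*

*(a) If $\lambda<\infty$, then (1) has a unique solution. It equals $\mu_\alpha$ with $\alpha_a=\lambda p_a/q_a$, where $q=p_{\mu_{\mathrm{ME}}}$.*

*(b) Any $\mu_\alpha$ with $p_{\mu_\alpha}=p$ is the unique solution for $\lambda=\infty$. For uniform $\mu_0$, every solution for $\lambda=\infty$ has this form.*

Appendix A.3 gives a short proof.

## 5 Regret in Bandits

**Linear regret for exponentially many rounds.** Our first lower bound uses one population for the whole range of horizons.

**Theorem 1.** *There are $c,C>0$ with the following property. Let $K\ge C$, $\lambda\in(0,\infty]$ and $\kappa=\min\{1,\lambda/\log K\}$, and suppose that $C\log K/\kappa\le\beta\le\sqrt K$. There is a population of $K$ contexts, depending only on $K$ and $\beta$, on which ExPerior-MaxEnt has*

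$$
\mathrm{Reg}_T\ \ge\ c\,\frac{\kappa\log K}{\beta}\,T
\qquad\text{for all }\ T\le\exp\Big(c\,\frac{\kappa\log K}{\beta}\,K\Big).
$$

*This holds in each of two cases:*

*(i) $p=p_{\mu^\star}$.*

*(ii) $p$ is the empirical law of $N\ge CK\log K$ demonstrations, $\lambda\le K^{1/3}$, and regret is also averaged over the demonstrations.*

The proof is in Appendix A.4. For $\lambda\ge\log K$ and $\beta=C\log K$, the regret is $\Omega(T)$ until $T=e^{\Omega(K)}$. For $\lambda\ge1$ and $\beta=C\log^2K$, it is $\Omega(T/\log^2K)$ until $T=e^{\Omega(K/\log^2K)}$. On the same population, the uniform prior and the true prior both give $\widetilde O(\sqrt{KT})$ [1, 3].

In the construction, arm 1 is best for three quarters of the population. For everyone else, a uniformly random other arm is best. To explain the popularity of arm 1, the prior must sometimes push all its competitors down at once. This is exponentially unlikely under $\mu_0$, so it requires a very large tilt. After the learner has found most competitors to be bad, pushing them down becomes cheap, but the tilt is unchanged. It then prevents the remaining arms from being tried.

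**Longer horizons and other reference priors.** Let $W(T)$ be the supremum of $\mathrm{Reg}_T$ over populations, under exact fitting. The worst population may depend on $T$.

**Theorem 2.** *Let $K\ge2$ and $0<\beta<\infty$.*

*(a) For uniform $\mu_0$, there is $c_{K,\beta}>0$ such that $W(T)\ge c_{K,\beta}\,T/\log T$ for all $T\ge2$. If $\beta\ge4\log(3K)$, then*

$$
W(T)\ge\frac c\beta\,T\min\Big\{1,\frac K{\log T}\Big\}.
$$

*(b) If $\mu_0$ is any fixed prior of full support that is invariant under permutations of arms $2,\dots,K$, then $W(T)\ge T^{1-o(1)}$.*

The proof is in Appendix A.5. The population has a small minority for which arm 1 is suboptimal, and the fitted prior explains that minority as expert noise. For two arms, the symmetry condition in (b) is vacuous.

**A matching upper bound.** The rate in Theorem 2(a) is the true one.

**Theorem 3.** *Let $\mu_0$ be uniform, $p=p_{\mu^\star}$, $0<\beta<\infty$ and $\lambda\in(0,\infty]$. For every population and every $T\ge2$, ExPerior-MaxEnt has*

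$$
\mathrm{Reg}_T\le C\,\frac{K(\beta+\log K)}{\log T}\,T.
$$

The proof is in Appendix A.6. Hence $W(T)=\Theta(T/\log T)$ for fixed $K$ and $\beta$. For $\beta\ge4\log(3K)$,

$$
\frac c\beta\ \le\ \frac{W(T)}{T\min\{1,K/\log T\}}\ \le\ C\beta .
$$

In particular, at $\beta=\Theta(\log K)$, linear regret cannot last longer than $e^{O(K\log K)}$ rounds, which nearly matches Theorem 1.

### 5.1 Optimal Experts in $K$-armed Bandits

The guarantee for elimination in [2, Theorem 2] assumes optimal experts, exact knowledge of $p$, and $T\ge1/\min_{a:p_a>0}p_a$. The next example meets these assumptions.

**Theorem 4.** *Let $\beta=\lambda=\infty$, $K\ge C$ and $256K\le T\le\exp(K^{1/20})$. There is a population with $p_2=\dots=p_K=1/T$ on which ExPerior-MaxEnt has $\mathrm{Reg}_T\ge\sqrt{KT}/8$.*

The proof is in Appendix A.7. Here the optimal arm has entropy $O(K\log T/T)$, always pulling arm 1 has regret at most $K$, and the bound of [2, Theorem 2] is $\widetilde O(K^2)$. So neither that bound nor one proportional to the entropy times $\mathrm{poly}(K)\sqrt T$ holds for ExPerior-MaxEnt.

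## 6 Regret in Markov Decision Processes (MDPs)

In MDPs, the exponential failure does not need noisy experts. Consider episodes of two steps with actions $\{+,-\}$. Each episode starts in state $0$ and moves to a uniformly random state in $\{1,\dots,S\}$, whatever action is taken. The learner knows these transitions.

Rewards are Bernoulli, and $\mu_0$ is uniform over the $2(S+1)$ means. Let $x_s$ be the action with the larger mean in state $s$. An optimal expert reveals $(x_0,i,x_i)$ for a uniformly random $i$. Posterior sampling draws one model per episode and follows its optimal policy.

The population has three contexts. In each, action $x_s$ pays $1$ in state $s$ and the other action pays $0$.

| Context | Probability | $x_0$ | $x_1,\dots,x_S$ |
|---|---|---|---|
| 1 | $149/150$ | $+$ | all $+$ |
| 2 | $1/300$ | $-$ | all $+$ |
| 3 | $1/300$ | $-$ | all $-$ |

**Theorem 5.** *Let $f:[0,\infty)\to\mathbb R$ be strictly convex. Among priors $\mu\ll\mu_0$ that exactly reproduce the law of the expert trajectories, $\mathbb E_{\mu_0}f(d\mu/d\mu_0)$ has a unique minimizer. Posterior sampling with this prior has*

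$$
\mathrm{Reg}_T\ge T/600\qquad\text{for all }T\le(4/3)^{S/4}.
$$

The proof is in Appendix A.8. Maximum entropy is the case $f(u)=u\log u$.

A trajectory never shows two second-step states together, so the fitted prior makes $x_1,\dots,x_S$ independent given $x_0$. In context 2, each newly visited state then counts as fresh evidence that $x_0=+$. By comparison, a learner that knows $\mu^\star$ identifies the context in one episode. Posterior sampling from $\mu_0$ runs $S+1$ independent two-armed Thompson samplers and has regret $O(\sqrt{ST\log T})$ by [1].

## 7 Conclusion

With a uniform reference prior and exact fitting, ExPerior-MaxEnt has worst-case regret $\Theta(T/\log T)$ for a fixed number of arms and fixed finite competence. As the number of arms grows, its regret can stay linear for exponentially many rounds. A square-root guarantee for softmax experts therefore needs further assumptions or a different algorithm.

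These are worst-case results, and they do not conflict with the experiments of [2] on Beta populations. The constants in Theorems 1 and 4 are very large, and we have not optimized them. We do not analyze parametric ExPerior or approximate samplers. The exact dependence of $W(T)$ on $\beta$ remains open.

## A Proofs

### A.1 Notation

Put $n=K-1$ and $\ell=1+\log_2T$, and let $e_a$ be the $a$-th unit vector. After $t$ rounds, $\mu_t$ is the learner's posterior. We write $U_t$ for the posterior that the same history would give from the uniform prior. It is a product of Beta distributions.

We generate each arm's rewards in advance, independently across arms. The mean of the first $j$ rewards of arm $a$ is $\hat\theta_{a,j}$. The Bernoulli relative entropy satisfies

$$
2(x-y)^2\le\mathrm{kl}(x,y)\le\frac{(x-y)^2}{y(1-y)}.
$$

### A.2 Useful Lemmas

**Lemma 1.** *Fix the true context $\theta$, and let $Y_a=\max_{1\le j\le T}j\,\mathrm{kl}(\hat\theta_{a,j},\theta_a)$. For $k\ge1$ and $y,z>0$,*

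$$
\mathbb P\big(\exists j\ge k:\ \mathrm{kl}(\hat\theta_{a,j},\theta_a)\ge z\big)\le2e^{-kz},\qquad
\mathbb P(Y_a>y)\le2\ell e^{-y/2},\qquad
\mathbb Ee^{Y_a/4}\le3\ell .
$$

*Proof.* The claims are trivial if $\theta_a\in\{0,1\}$. Otherwise, an upward deviation is possible only if some $x>\theta_a$ has $\mathrm{kl}(x,\theta_a)=z$. If $\hat\theta_{a,j}\ge x$ and $j\ge k$, the likelihood ratio of $x$ to $\theta_a$ is at least $e^{kz}$. By Ville's inequality, this ever happens with probability at most $e^{-kz}$. Downward deviations are symmetric.

For the second bound, apply the first with $z=y/(2k)$ to each dyadic block $k\le j<2k$. Finally, $\mathbb Ee^{Y_a/4}\le1+\int_1^\infty2\ell u^{-2}du\le3\ell$. ∎

**Lemma 2.** *Suppose arm 1 has true mean $1-\eta$, with $0<\eta<1/2$. Under any policy, $\rho_t=U_t(\theta_1\ge1-2\eta)$ satisfies $\mathbb E[1/\rho_t]\le3/\eta$.*

*Proof.* Let $L(x)$ be the likelihood of the rewards from arm 1 at mean $x$, divided by their likelihood at $1-\eta$. Then $L$ is log-concave, $L(1-\eta)=1$, and $\mathbb EL(x)=1$.

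For $x\le1-2\eta\le x'\le1-\eta$, we have $L(x')\ge\min\{L(x),1\}$. Hence $L(x)\le(1+L(x))L(x')$. Integrating over $x'$ and then over $x$ gives

$$
\frac1{\rho_t}-1=\frac{\int_0^{1-2\eta}L}{\int_{1-2\eta}^1L}\le\frac1\eta\int_0^{1-2\eta}(1+L(x))\,dx .
$$

Take expectations. ∎

**Lemma 3.** *Fix a finite partition into sets of positive $\mu_0$-measure, and prescribe the mass of each set. For strictly convex $f:[0,\infty)\to\mathbb R$, the unique minimizer of $\mathbb E_{\mu_0}f(d\mu/d\mu_0)$ with these masses has constant density on each set.*

*Proof.* Apply Jensen's inequality on each set. ∎

### A.3 Gibbs Form (Proposition 1)

For any $\alpha$ and $\mu$, with $q=p_{\mu_\alpha}$,

$$
\mathrm{KL}(\mu\|\mu_0)-\mathrm{KL}(\mu_\alpha\|\mu_0)=\mathrm{KL}(\mu\|\mu_\alpha)+\alpha\cdot(p_\mu-q).\tag{2}
$$

**(a)** Put $\alpha(q)_a=\lambda p_a/q_a$. The map $q\mapsto p_{\mu_{\alpha(q)}}$ is a continuous self-map of the set of probability vectors with all entries at least $e^{-\beta}/K$. By Brouwer's theorem it has a fixed point $q$. With $\alpha=\alpha(q)$, the inequality $\log u\le u-1$ gives

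$$
\lambda\,\mathrm{KL}(p\|p_\mu)-\lambda\,\mathrm{KL}(p\|q)\ge-\alpha\cdot(p_\mu-q).
$$

Adding (2), the objective at $\mu$ exceeds the objective at $\mu_\alpha$ by at least $\mathrm{KL}(\mu\|\mu_\alpha)$.

**(b)** The first claim follows from (2). For the second, suppose $\mu\ll\mu_0$ and $p_\mu=p$. For a nonconstant vector $v$, the set $\{v\cdot\sigma=v\cdot p\}$ is Lebesgue null. Since $v\cdot\sigma$ has mean $v\cdot p$ under $\mu$, it follows that $\mu_0(v\cdot\sigma>v\cdot p)>0$.

Thus the convex function $\log\mathbb E_{\mu_0}e^{\alpha\cdot(\sigma-p)}$ tends to infinity along every ray in the subspace $\sum_a\alpha_a=0$, and has a minimizer there. Its gradient $p_{\mu_\alpha}-p$ lies in that subspace, so it vanishes at the minimizer. ∎

### A.4 Linear Regret for Exponentially Many Rounds (Theorem 1)

Set

$$
\eta=\frac{2\log K}\beta,\qquad \varphi=10^{-7}\kappa,\qquad m=\frac n\beta .
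$$

For large $C$, we have $3\eta\le\varphi$ and $\sqrt K/2\le m\le e^\beta$. We use repeatedly that $K\ge C$ is large.

Let $\theta^{(1)}=(1-\eta)e_1$, and let $\theta^{(b)}=\theta^{(1)}+e_b$ for $b\ge2$. The population puts mass $3/4$ on $\theta^{(1)}$ and $1/(4n)$ on each other context. Since $e^{-\beta\eta}=K^{-2}$, the first coordinate of $p_{\mu^\star}$ is within $1/K$ of $3/4$. The other coordinates are equal and at most $1/(2n)$.

**Step 1: the form of the prior.** Let $q=p_{\mu_{\mathrm{ME}}}$. We show that

$$
d\mu_{\mathrm{ME}}\propto e^{w\sigma_1+\psi}\,d\mu_0,\qquad w\ge0,\qquad 0\le\psi\le R\le\min\{m/4,\ \varphi\eta n\},\tag{3}
$$

and that

$$
q_1\le1/4\quad\Longrightarrow\quad\lambda<\infty\ \text{ and }\ w\ge\lambda/(4q_1).\tag{4}
$$

*Case (i).* We take $\psi=R=0$. For finite $\lambda$, uniqueness and symmetry give $q_2=\dots=q_K$. Proposition 1 then gives

$$
w=\alpha_1-\alpha_2=\lambda\,\frac{p_1-q_1}{q_1(1-q_1)},
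$$

which implies (4) because $p_1\ge1/2$.

For $\lambda=\infty$, the value $p_1$ lies strictly between the extremes of $\sigma_1$. By the intermediate value theorem, some tilt $e^{w\sigma_1}$ has $q_1=p_1$. By symmetry it has $q=p$, so it is $\mu_{\mathrm{ME}}$ and (4) is vacuous.

For either kind of $\lambda$, a negative $w$ would give $q_1\le1/K$ and contradict (4). So $w\ge0$.

*Case (ii).* By Chernoff bounds, with probability at least $1/2$ the data satisfy $1/2\le p_1\le7/8$ and $p_b\le1/n$ for all $b\ge2$. Condition on such data. Put $w=\alpha_1=\lambda p_1/q_1$ and $\psi=\sum_{b\ge2}\alpha_b\sigma_b$. Then (4) holds.

Note that $\alpha_a\ge\alpha_b$ implies $q_a\ge q_b$. Indeed, swapping coordinates $a$ and $b$ preserves $\mu_0$, changes the sign of $\sigma_a-\sigma_b$, and lowers $\alpha\cdot\sigma$ by $(\alpha_a-\alpha_b)(\sigma_a-\sigma_b)$.

Let $b$ maximize $\alpha_b$ over $b\ge2$, so that $q_b\ge(1-q_1)/n$. If $\alpha_1\ge\alpha_b$, then $\alpha_1\ge\alpha\cdot q=\lambda$, and so $q_1\le p_1\le7/8$. Otherwise $q_1\le q_b$, and so $q_1\le1/2$. In both cases $q_b\ge1/(8n)$, which gives $\alpha_b\le8\lambda$.

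We may therefore take $R=8\lambda\le8K^{1/3}\min\{\lambda,1\}$. This satisfies (3), since $m\ge\sqrt K/2$ and $\varphi\eta n=2\cdot10^{-7}m\min\{\lambda,\log K\}$.

**Step 2: the tilt is large.** Let $V=m\sigma_1$ and $y_b=e^{-\beta(1-\theta_b)}$. For $1\le v\le m$, we have $\mu_0(y_b\ge1/v)=(\log v)/\beta$. Hence

$$
\mathbb E_{\mu_0}e^{-vy_b}\le1-\frac{\log v}{2\beta}.
$$

The event $V\ge v$ implies $v\sum_{b\ge2}y_b\le m$. By independence and Markov's inequality,

$$
\mu_0(V\ge v)\le e^mv^{-m/2}.\tag{5}
$$

This also holds for $v>m$, where the event is empty.

Suppose $w\le(m/4)\log m$. Since $(\log v)/v$ decreases for $v\ge e$, we have $e^{w\sigma_1}\le V^{m/4}$ whenever $V\ge e$. The normalizing constant in (3) is at least one, so (5) gives

$$
\mu_{\mathrm{ME}}(V\ge e^8)\le e^R\sum_{k\ge8}e^{(k+1)m/4}\,e^{m-km/2}\le2e^{R-3m/4}\le\frac1m .
$$

Therefore $q_1\le(e^8+1)/m\le3000/m\le1/4$, and (4) gives $w\ge\lambda m/12000$. Whether or not the supposition holds, we obtain

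$$
w\ge m\min\Big\{\frac{\log m}4,\frac\lambda{12000}\Big\}\ge\frac{m\kappa\log K}{12000}\ge100\,\varphi\eta n .\tag{6}
$$

**Step 3: exploration stops early.** Run the algorithm on $\theta^{(1)}$, where every arm $b\ge2$ always pays zero. Define

$$
E=\Big\{\max_{b\ge2}\theta_b\ge\theta_1\Big\},\qquad
G=\{\theta_1\ge1-2\eta,\ \ \theta_b\le1-3\eta\text{ for all }b\ge2\}.
$$

We have $\sigma_1\le1/2$ on $E$, and $\sigma_1\ge1/(1+nK^{-2})\ge3/4$ on $G$. By (3),

$$
\mu_t(E)\le e^{R-w/4}/U_t(G).
$$

Suppose at most $\varphi n$ of the arms $b\ge2$ are untried. An untried arm contributes the factor $1-3\eta\ge e^{-6\eta}$ to $U_t(G)$. An arm tried $j\ge1$ times has posterior $\mathrm{Beta}(1,j+1)$ under $U_t$, and contributes $1-(3\eta)^{j+1}\ge e^{-18\eta^2}$. With $\rho_t$ as in Lemma 2, and using $3\eta\le\varphi$,

$$
U_t(G)\ge\rho_t\,e^{-6\varphi\eta n-18\eta^2n}\ge\rho_t\,e^{-12\varphi\eta n}.
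$$

By (3) and (6), it follows that $\mu_t(E)\le e^{-12\varphi\eta n}/\rho_t$.

Let $T\le e^{\varphi\eta n}$. By Lemma 2, the probability that some sample lies in $E$ while at most $\varphi n$ of these arms are untried is at most

$$
(3/\eta)\,e^{-11\varphi\eta n}\le1/2 .
$$

Here we used $1/\eta\le\sqrt K$ and $\varphi\eta n\ge3\eta^2n\ge6\log^2K$.

A sample outside $E$ selects arm 1. So, with probability at least $1/2$, at least $\lfloor\varphi n\rfloor\ge\varphi n/2$ of the arms $b\ge2$ are never tried.

**Step 4: the regret.** The runs on $\theta^{(b)}$ and $\theta^{(1)}$ have the same law until arm $b$ is pulled. On $\theta^{(b)}$, a run that never pulls $b$ has regret at least $\eta T$. Thus

$$
\mathrm{Reg}_T\ge\frac{\eta T}{4n}\sum_{b\ge2}\mathbb P_{\theta^{(1)}}(b\text{ is never pulled})\ge\frac{\varphi\eta T}{16}.
$$

In case (ii), averaging over the data loses another factor of two. Substituting $\varphi$ and $\eta$ proves the theorem. ∎

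### A.5 Longer Horizons (Theorem 2)

We choose a Gibbs prior first and then build a population that it fits exactly.

**The prior.** Put $s=e^\beta/(2e^\beta+K-2)\le1/2$. If arm 1 is not the unique best arm, then $\sigma_1\le s$. On the other hand,

$$
\max\sigma_1=\sigma_1(e_1)=\frac{e^\beta}{e^\beta+n}>s.
$$

So there are $\eta,\gamma\in(0,1/4]$, depending only on $K$ and $\beta$, such that $\sigma_1\ge s+\gamma$ on

$$
G=[1-2\eta,1-\eta]\times[0,\eta]^n .
$$

If $\beta\ge4\log(3K)$, we take $\eta=\gamma=1/4$. Define

$$
E=\{\sigma_1\le s+\gamma/2\},\qquad
w=\frac2\gamma\log\frac{2T}{\gamma\,\mu_0(G)},\qquad
d\mu\propto e^{w\sigma_1}d\mu_0 .
$$

Then

$$
\frac{\mu(E)}{\mu(G)}\le\frac{e^{-w\gamma/2}}{\mu_0(G)}=\frac\gamma{2T}.\tag{7}
$$

**The population.** Let $\nu$ be the law obtained by drawing $\theta\sim\mu(\cdot\mid G)$ and raising one uniformly chosen coordinate $b\ge2$ to $1$. Let $D=\sigma_1(e_1)-\sigma_1\in[0,1]$.

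By (7), $\mathbb E_\mu\sigma_1-s\ge\gamma\mu(G)-\mu(E)\ge0$. Under $\nu$ we have $\sigma_1\le s$. Therefore

$$
\delta=\mathbb E_\mu D/\mathbb E_\nu D\ \in\ [\mathbb E_\mu D,\,1].
$$

Let $\mu^\star$ draw from $\nu$ with probability $\delta$, and equal $e_1$ otherwise. Then $\mu^\star$ and $\mu$ give $\sigma_1$ the same mean. Both are symmetric in arms $2,\dots,K$, so $p_{\mu^\star}=p_\mu$. By Proposition 1(b), $\mu_{\mathrm{ME}}=\mu$.

**The regret.** Suppose first that the true context is drawn from $\mu$. Every posterior sample then has marginal law $\mu$, so some sample lies in $E$ with probability at most $T\mu(E)\le\mu(G)/2$. Hence, for a context drawn from $\mu(\cdot\mid G)$, the learner pulls only arm 1 with probability at least $1/2$.

The probability of pulling only arm 1 depends on the context only through $\theta_1$. It is therefore the same under $\nu$, where arm 1 has gap at least $\eta$. Consequently,

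$$
W(T)\ge\tfrac12\,\eta T\,\mathbb E_\mu D.\tag{8}
$$

**Part (b).** For every small $\zeta>0$, the set $\{\zeta<D<2\zeta\}$ is nonempty and open in $\Theta$, so it has positive $\mu_0$-measure. Since $d\mu\propto e^{-wD}d\mu_0$ has normalizing constant at most one,

$$
\mathbb E_\mu D\ge\zeta e^{-2w\zeta}\mu_0(\zeta<D<2\zeta)=c'\,T^{-4\zeta/\gamma},
$$

where $c'>0$ does not depend on $T$. Since $\zeta$ is arbitrary, (8) proves (b).

**Part (a).** For $b\ge2$, let $\theta^{[b]}$ be $\theta$ with coordinate $b$ set to zero. Put

$$
D_b=\sigma_1(\theta^{[b]})-\sigma_1(\theta),\qquad u_b=e^{\beta\theta_b}-1,\qquad Z=\sum_ae^{\beta\theta_a}.
$$

The function $g(u)=e^{\beta\theta_1}/(Z-u)-\sigma_1(\theta)$ is convex and vanishes at zero, so it is superadditive. Hence

$$
\sum_{b\ge2}D_b=\sum_{b\ge2}g(u_b)\le g\Big(\sum_{b\ge2}u_b\Big)\le D.
$$

The event $\theta^{[b]}\notin E$ does not depend on $\theta_b$, and has $\mu$-probability at least $1-\mu(E)\ge1/2$. Fix the other coordinates in this event. The conditional density of $x=\theta_b$ is proportional to $e^{-wD_b(x)}$. The function $D_b$ increases from $D_b(0)=0$ and is concave in $e^{\beta x}-1$. At $x=1$ we have $\sigma_1\le s$, so $wD_b(1)\ge w\gamma/2\ge1$.

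Choose $x_1$ with $wD_b(x_1)=1$, and $x_0$ with $e^{\beta x_0}-1=(e^{\beta x_1}-1)/2$. By concavity, $wD_b\ge1/2$ on $[x_0,1]$. Also,

$$
x_1-x_0=\frac1\beta\log\frac2{1+e^{-\beta x_1}}\ge\frac{1-e^{-\beta x_1}}{2\beta}\ge\frac{x_1}{2(1+\beta)}.
$$

The conditional density varies by a factor of at most $e$ on $[0,x_1]$. Therefore

$$
\mathbb P(x\ge x_0)\ge\mathbb P(x\ge x_0\mid x\le x_1)\ge\frac1{2e(1+\beta)}.
$$

It follows that $\mathbb E_\mu D_b\ge1/(8e(1+\beta)w)$. Summing over $b$ and using (8),

$$
W(T)\ge\frac{\eta\,nT}{16e(1+\beta)w}.
$$

For fixed $K$ and $\beta$, we have $w=O(\log T)$. When $\eta=\gamma=1/4$, we have $w=8\log(8T\cdot4^K)\le C(K+\log T)$. These give the two claims. ∎

### A.6 Upper Bound (Theorem 3)

By Proposition 1, the prior is $\mu=\mu_\alpha$ for some $\alpha$. Let $\theta^\circ$ maximize $\alpha\cdot\sigma$, with maximum value $M$. Put $D=M-\alpha\cdot\sigma\ge0$, so that $\mu$ has density proportional to $e^{-D}$.

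**Step 1: a contraction inequality.** Let $r_0=e^{-2\beta}/2$. We claim that for $0<r\le r_0$ and all $\theta,\theta'\in\Theta$,

$$
D\big((1-r)\theta+r\theta'\big)\le2D(\theta)+\tfrac12D(\theta').\tag{9}
$$

Put $Z(\theta)=\sum_ae^{\beta\theta_a}$. The function $ZD=\sum_a(M-\alpha_a)e^{\beta\theta_a}$ is separable and attains its minimum, zero, at $\theta^\circ$. Hence $ZD=\sum_ad_a(\theta_a)$, where

$$
d_a(x)=(M-\alpha_a)\big(e^{\beta x}-e^{\beta\theta^\circ_a}\big)\ge0 .
$$

Each nonzero $d_a$ vanishes at an endpoint of $[0,1]$. As a function of the distance from that endpoint, it is increasing, with slope between $k_a$ and $e^\beta k_a$ for some $k_a>0$.

If $x'$ is at distance $z'$ from the endpoint, moving from $x$ to $(1-r)x+rx'$ increases the distance by at most $rz'$. Since $d_a(x')\ge k_az'$,

$$
d_a((1-r)x+rx')\le d_a(x)+re^\beta d_a(x').
$$

At the point $(1-r)\theta+r\theta'$, the value of $Z$ is at least $e^{-\beta r}Z(\theta)\ge Z(\theta)/2$. It is also at least $e^{-\beta}Z(\theta')$. Summing over $a$ and dividing proves (9).

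**Step 2: most contexts have small $D$.** Apply (9) with $\theta=\theta^\circ$ and $r=r_0$. A change of variables gives $\int e^{-D}\ge r_0^K\int e^{-D/2}$, that is, $\mathbb E_\mu e^{D/2}\le r_0^{-K}$. By Jensen's inequality, $\mathbb E_\mu D\le K(4\beta+2)$.

Let $q=p_\mu$. For finite $\lambda$, Cauchy–Schwarz gives $\alpha\cdot p=\lambda\sum_ap_a^2/q_a\ge\lambda=\alpha\cdot q$. For $\lambda=\infty$, we have $p=q$. In both cases,

$$
\mathbb E_{\mu^\star}D\le\mathbb E_\mu D\le K(4\beta+2).\tag{10}
$$

We may assume $\log T\ge C_0K(\beta+\log K)$ for a large universal $C_0$, since otherwise $\mathrm{Reg}_T\le T$ proves the theorem. By (10) and Markov's inequality, contexts with $D>(\log T)/32$ contribute at most $32K(4\beta+2)T/\log T$ to the regret.

Now fix a true context $\theta^\star$ with $D(\theta^\star)\le(\log T)/32$. It remains to bound its regret by $CKT/\log T$. Define

$$
h_u(\theta)=(1-u)\theta^\star+u\theta,\qquad r=T^{-1/(16K)} .
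$$

Then $T^{-1/32}\le r\le\min\{r_0,16K/\log T\}$. By (9),

$$
e^{-D(h_u(\theta))}\ge T^{-1/16}e^{-D(\theta)}\qquad\text{for }0<u\le r_0.\tag{11}
$$

**Step 3: the posterior keeps mass near the truth.** Let $L_t(\theta)$ be the likelihood of the history at $\theta$, divided by its likelihood at $\theta^\star$. Let $\mathcal A_t$ be the event that $\sup_\theta L_j(\theta)\le T^{1/16}$ for all $j\le t$.

We have $\log\sup L_t\le\sum_aY_a$, and the variables $Y_a$ of Lemma 1 are independent. Since $\log T\ge C_0K\log K$,

$$
\mathbb P(\mathcal A_T^c)\le(3\ell)^KT^{-1/64}\le T^{-1/128}.
$$

On $\mathcal A_t$, log-concavity gives $L_t(h_r(\theta))\ge L_t(\theta)^r\ge T^{-1/16}L_t(\theta)$. Together with (11) and a change of variables, this yields

$$
\mu_t\big(\|\theta-\theta^\star\|_\infty\le r\big)\ge\mu_t(h_r(\Theta))\ge r^KT^{-1/8}\ge T^{-1/4}.\tag{12}
$$

**Step 4: well-sampled arms are estimated accurately.** Call an arm *saturated* once it has been pulled at least $T^{1/4}$ times.

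On $h_{1/T}(\Theta)$, every factor of $L_t$ is at least $1-1/T$, so $L_t\ge1/4$. By (11), this set has prior mass at least $T^{-K-1/16}$. Hence $\int L_t\,d\mu\ge T^{-K-1/16}/4$.

Suppose $\mathcal A_t$ holds and arm $a$ is saturated, with $j$ pulls. Then $j\,\mathrm{kl}(\hat\theta_{a,j},\theta^\star_a)\le(\log T)/16$, so $|\hat\theta_{a,j}-\theta_a^\star|\le r/2$. If $|\theta_a-\theta^\star_a|>r$, it follows that

$$
L_t(\theta)\le T^{1/16}e^{-j\,\mathrm{kl}(\hat\theta_{a,j},\theta_a)}\le T^{1/16}e^{-jr^2/2}\le T^{1/16}e^{-T^{3/16}/2}.
$$

Since $K\le\log T$ and $T$ is large,

$$
\mu_t(|\theta_a-\theta_a^\star|>r)\le4T^{K+1}e^{-T^{3/16}/2}\le\frac1{KT}.\tag{13}
$$

**Step 5: counting rounds.** Call an arm *good* if its gap is at most $2r$. The rounds $t$ in which $\mathcal A_{t-1}$ holds are covered by three cases.

- *No good arm is saturated.* By (12), a good arm is pulled with conditional probability at least $T^{-1/4}$. There can be at most $2KT^{1/4}$ such pulls, so the expected number of these rounds is at most $2K\sqrt T$.
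- *The pulled arm is not saturated.* There are at most $2KT^{1/4}$ such rounds.
- *Both the pulled arm and some good arm are saturated.* The gap is at most $4r$ unless the sample errs by more than $r$ on a saturated arm. By (13), such an error has probability at most $1/T$ per round.

The expected regret on $\theta^\star$ is therefore at most

$$
4rT+4K\sqrt T+1+T^{127/128}\le CKT/\log T .\qquad∎
$$

### A.7 Optimal Experts in Bandits (Theorem 4)

Put $\Delta=\sqrt{K/T}\le1/16$ and $p_1=1-n/T\ge1/2$. With probability $p_a$, the population gives arm $a$ mean $1/2+\Delta$ and every other arm mean $1/2$.

By Lemma 3, $\mu_{\mathrm{ME}}$ has density $Kp_a$ on the set where arm $a$ is best. Let $Q_t=U_t(\text{arm 1 is best})$. The next pull is arm 1 with probability

$$
\frac{p_1Q_t}{p_1Q_t+(1-Q_t)/T},
$$

which is at most $2/T$ whenever $Q_t\le T^{-2}$.

Run the algorithm on the context where arm 1 is best. Let $\mathcal A$ be the event that both of the following hold:

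- $\hat\theta_{1,j}\le1/2+3\Delta/2$ for all $j\ge T/4$.
- At least $3n/4$ of the arms $b\ge2$ have $Y_b\le2\log(40\ell)$.

By Lemma 1, the first condition fails with probability at most $2e^{-K/8}$. Each arm violates the bound on $Y_b$ with probability at most $1/20$, so the second fails with probability at most $1/5$ by Markov's inequality. Thus $\mathbb P(\mathcal A)\ge3/4$.

We claim that on $\mathcal A$, we have $Q_t\le T^{-2}$ whenever arm 1 has $j\ge T/4$ pulls. Put $\xi=1/2+2\Delta$. The Beta–binomial identity and Hoeffding's inequality give

$$
U_t(\theta_1>\xi)=\mathbb P\big(\mathrm{Bin}(j+1,\xi)\le j\hat\theta_{1,j}\big)\le e^{-K/8}.
$$

At least $n/2$ of the other arms have at most $2T/n$ pulls. So at least $n/4$ of them have both this property and $Y_b\le2\log(40\ell)$. Take such an arm $b$, with $k$ pulls. If $k=0$, then $U_t(\theta_b>\xi)\ge1/4$.

If $k\ge1$, its density under $U_t$ is proportional to $e^{-k\,\mathrm{kl}(\hat\theta_{b,k},x)}$. The integral of this function is at most $\sqrt{\pi/(2k)}\le2/\sqrt{k+1}$. The interval $[\xi,\ \xi+1/(8\sqrt{k+1})]$ lies in $[1/2,3/4]$, and on it

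$$
k\,\mathrm{kl}(\hat\theta_{b,k},x)\le6k(\hat\theta_{b,k}-x)^2\le18\big(Y_b/2+4k\Delta^2+1\big)\le9Y_b+306 .
$$

Hence $U_t(\theta_b>\xi)\ge e^{-9Y_b-306}/16\ge c\,\ell^{-18}$. By independence,

$$
Q_t\le U_t(\theta_1>\xi)+\prod_{b\ge2}U_t(\theta_b\le\xi)\le e^{-K/8}+e^{-cn\ell^{-18}/4}\le T^{-2}.
$$

The last step uses $\log T\le K^{1/20}$ and $K\ge C$. This proves the claim.

The expected number of pulls of arm 1 is therefore at most $(T/4+1)+2+T\,\mathbb P(\mathcal A^c)\le3T/4$. Thus $\mathrm{Reg}_T\ge p_1\Delta T/4\ge\sqrt{KT}/8$. ∎

### A.8 Optimal Experts in MDPs (Theorem 5)

**The prior.** No demonstration has $x_0=+$ and $x_i=-$. Every feasible prior therefore puts mass $149/150$ on $A=\{x_0=\dots=x_S=+\}$, mass $1/150$ on $B=\{x_0=-\}$, and no mass elsewhere. By Lemma 3, the unique minimizer with these masses is

$$
\mu=\tfrac{149}{150}\,\mu_0(\cdot\mid A)+\tfrac1{150}\,\mu_0(\cdot\mid B).
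$$

This prior is feasible, because each $x_i$ is uniform given $x_0=-$ under both $\mu$ and $\mu^\star$.

**The posterior.** The states are independent under $U_{t-1}$. Write $v_s=U_{t-1}(x_s=+)$. Since $\mu_0(A)=2^{-S-1}$ and $\mu_0(B)=1/2$,

$$
\frac{\mu_{t-1}(B)}{\mu_{t-1}(A)}=\frac1{149}\cdot\frac{1-v_0}{v_0}\prod_{i=1}^S\frac1{2v_i}.
$$

Run the algorithm in context 2, and suppose it has played $+$ in state $0$ in each of the first $t-1$ episodes. All these plays paid zero and the other action is untried, so $v_0=1/(t+1)$.

In a state $i\ge1$, action $+$ always pays one and action $-$ always pays zero. An unvisited state has $v_i=1/2$. One visit, with either action, gives $v_i=2/3$. Further visits only increase $v_i$, by stochastic monotonicity of the Beta posteriors.

Let $m_k$ be the number of distinct second-step states seen in $k$ episodes. The conditional probability of playing $-$ in state $0$ in episode $t$ is then at most

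$$
\frac t{149}\,(3/4)^{m_{t-1}} .
$$

**The regret.** While $m_k<S/2$, the next state is new with probability at least $1/2$, whatever the actions. By induction,

$$
\mathbb E\big[(3/4)^{m_k}\mathbf 1\{m_k<S/2\}\big]\le(7/8)^k.
$$

So for $T\le(4/3)^{S/4}$, the probability of playing $-$ in state $0$ within $T$ episodes is at most

$$
\frac1{149}\sum_{t=1}^Tt\Big[(7/8)^{t-1}+(3/4)^{S/2}\Big]\le\frac{64+1}{149}<\frac12 .
$$

Otherwise the learner loses at least one unit of reward in every episode. Context 2 has probability $1/300$, so $\mathrm{Reg}_T\ge T/600$. ∎
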